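# THE DEPENDENCE ON THE DIMENSIONS IN RATES OF METASTABILITY FOR A TSENG-TYPE PRIMAL-DUAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohlenbach and Pischke gave a rate of metastability for the primal-dual method of Combettes and Pesquet which iterates the counterfunction exponentially often in the total dimension. For subdifferential operators, a fixed small accuracy and sufficiently fast growing counterfunctions, we determine the optimal order of this number of iterations for every choice of the dimensions. It is the total dimension if the primal space has dimension at least two, and the total dimension minus the number of dual blocks if the primal space is a line. For general monotone operators on spaces of bounded dimension, we show that a rate independent of the number of blocks exists if and only if all these spaces are one-dimensional.

**Keywords:** Splitting algorithms, Tseng's algorithm, monotone inclusions, rates of metastability, lower bounds

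**MSC2010 Classification:** 47J25, 47H05, 49M27, 03F10.

## 1. Introduction

This paper shows how far the dependence on the dimensions can be reduced in the analysis by Kohlenbach and Pischke [10] of the splitting algorithm of Combettes and Pesquet [7]. That algorithm has a primal variable in a Hilbert space $\mathcal H$ and $m$ dual variables, or *blocks*, in Hilbert spaces $\mathcal G_1,\dots,\mathcal G_m$. It is an instance of Tseng's method [14, 4] on $\mathcal K=\mathcal H\oplus\mathcal G_1\oplus\dots\oplus\mathcal G_m$.

For finite dimensional $\mathcal K$, Theorem 4.2 of [10] provides a rate of metastability in the sense of Tao [13] for the iterates $(\mathbf x_n)$, that is, a bound on $n$ in
$$\forall\varepsilon>0\ \forall g\in\mathbb N^{\mathbb N}\ \exists n\ \forall i,j\in[n;n+g(n)]\ (\|\mathbf x_i-\mathbf x_j\|<\varepsilon).$$
The bound rests on the compactness argument of [9], and iterates a function of size about $g(n)^4$ exponentially often in $\dim\mathcal K$. The method is designed to process many small blocks in parallel, so it is natural to ask whether the number of blocks has to enter at all.

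The answer is governed by the following quantity. With $d_0=\dim\mathcal H$ and $d_i=\dim\mathcal G_i$, put
$$E:=\begin{cases}d_0+d_1+\dots+d_m&\text{if }d_0\ge2,\\ 1+(d_1-1)+\dots+(d_m-1)&\text{if }d_0=1.\end{cases}$$
Write $\tilde g(n)=n+g(n)$. For data normalized as in Section 2 and nondecreasing $g$ above a fixed quartic polynomial, we prove two bounds.

1. If $E\geq3$, every rate of metastability exceeds $\tilde g^{(\lfloor(E-2)/4\rfloor)}(0)$ at $\varepsilon=1/2$. This holds already for the exact iteration on convex problems with polyhedral and quadratic data (cf. Theorem 5.6).
2. There is a rate $\tilde g^{(P)}(0)$ with $P=O(E\varepsilon^{-16})$, allowing variable step sizes and summable errors (cf. Theorem 4.2). If $d_0=1$, we assume here that the operators on the blocks of dimension at least two are cyclically monotone, as they are in convex minimization.

In particular, if all the spaces are lines, then there is a rate for arbitrary monotone operators which does not depend on $m$. If either the primal space or the blocks are planes, then the number of iterations of $g$ must grow linearly in $m$, even when the primal operator is strongly monotone (cf. Corollary 5.7).

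The reason for the threshold is geometric. A Fejér monotone sequence can only travel far if it moves almost along a sphere around a solution. When $\mathcal H=\mathbb R$, all blocks are driven by one scalar signal, and the squared norm of the scalar blocks behaves like a strictly convex function of the primitive of that signal. It cannot stay constant while these blocks move (Lemma 4.1). A second dimension, on either side, allows norm to be passed from block to block almost without loss.

The closest predecessors of the scalar case are the norm convergence theorems for a Hilbert lattice cone and a hyperplane, due to Bauschke and Borwein [1] for alternating projections and to Borwein, Sims and Tam [3] for the Douglas–Rachford method. These are qualitative and concern one particular separable operator. Our lower bounds use the curve of quarter circles from Hundal's example [8]. That example was carried over to splitting methods by Bùi and Combettes [5]; see also [6]. In those works one operator acts on a whole infinite dimensional space, whereas here the curve must be followed using operators that may each see only one or two coordinates. We know of no earlier lower bound for the metastability of the method of [7], and of no earlier rate independent of $m$ in the absence of uniform monotonicity.

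Section 2 fixes the setting. Section 3 contains estimates for Tseng's method which do not use the block structure. The upper bounds follow in Section 4 and the lower bounds in Section 5.

## 2. Preliminaries

All spaces are real, nonzero and finite dimensional. We refer to [2] for monotone operators, which we identify with their graphs. We write $J_M=(\mathrm{Id}+M)^{-1}$, $[a;b]=[a,b]\cap\mathbb N$ and $a^\pm=\max\{\pm a,0\}$. The normal cone operator of a closed convex set $Z$ is $\mathcal N_Z$.

Subdifferentials and all monotone operators on $\mathbb R$ are cyclically monotone. This property passes to sums, inverses and translates of the graph. If a cyclically monotone graph contains $(0,0)$, $(q,\nu)$ and $(q',\nu')$, then
$$\langle\nu,q'\rangle\le\langle\nu,q\rangle+\langle\nu',q'\rangle.\tag{1}$$

The problem of [7] is to solve
$$z\in Ax+\sum_{i=1}^mL_i^*(B_i^{-1}+D_i^{-1})^{-1}(L_ix-r_i)+Cx$$
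together with its dual. Here $A$ and the $B_i$ are maximally monotone, $C$ and the $D_i^{-1}$ are monotone and $\mu$-Lipschitzian, and the $L_i:\mathcal H\to\mathcal G_i$ are linear and nonzero. On $\mathcal K$, define
$$M(x,v)=(Ax-z)\times\prod_{i}(r_i+B_i^{-1}v_i),\qquad S(x,v)=\Big(\sum_iL_i^*v_i,-L_1x,\dots,-L_mx\Big),$$
$$Q(x,v)=S(x,v)+(Cx,D_1^{-1}v_1,\dots,D_m^{-1}v_m),\qquad W=M+Q.$$
Then $M$ is maximally monotone, $S$ is skew, and $Q$ is monotone and Lipschitzian with constant $\beta'=\mu+(\sum_i\|L_i\|^2)^{1/2}$. Moreover,
$$W=S+T_0\times\dots\times T_m,\qquad T_0=A+C-z,\quad T_i=B_i^{-1}+D_i^{-1}+r_i.$$
The method takes the form
$$(*)\qquad \mathbf p_n=J_{\gamma_nM}(\mathbf x_n-\gamma_nQ\mathbf x_n),\qquad\mathbf x_{n+1}=\mathbf p_n+\gamma_n(Q\mathbf x_n-Q\mathbf p_n)+\mathbf e_n,$$
where $\mathbf e_n$ collects all evaluation errors of step $n$ (see Lemma 3.2 and Section 4 of [10], where $\mathbf p_n$ is called $\tilde{\mathbf p}_n$).

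Fix an integer $k\ge2$. A run of $(*)$ is *normalized* if
$$\beta'\le1,\qquad(\gamma_n)\subseteq[1/k,1-1/k],\qquad\|\mathbf x_0-\bar{\mathbf x}\|+\sum_n\|\mathbf e_n\|\le1\ \text{ for some }\bar{\mathbf x}\in\operatorname{zer}W.$$
The setting of [10] reduces to this one. Dividing $M,Q$ by $\beta'$ and multiplying $\gamma_n$ by $\beta'$ replaces $k$ by $bk$, for an integer $b\ge1/\beta'$. A dilation of $\mathcal K$ then replaces $\varepsilon$ by $\varepsilon/L$, where $L$ bounds $\|\mathbf x_0-\bar{\mathbf x}\|+\sum_n\|\mathbf e_n\|$. Note that we measure the errors in the norm of $\mathcal K$. From now on all runs are normalized, and **all constants in $O(\cdot)$ depend only on $k$**. They can be computed from the proofs.

We call $n$ *$(\varepsilon,g)$-stable* for a sequence $(y_j)$ if $\|y_i-y_j\|<\varepsilon$ for all $i,j\in[n;\tilde g(n)]$. We call $g$ *$\kappa$-regular* if it is nondecreasing and $g(n)\ge(n+\kappa)^4$ for all $n$. Every $g$ is majorized by the $1$-regular function $n\mapsto\max_{j\le n}g(j)+(n+1)^4$, so upper bounds for $1$-regular functions yield full rates of metastability.

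## 3. Tseng's splitting algorithm along projections

### 3.1. Basic lemmas

Put $\varrho_n=\|\mathbf x_n-\mathbf p_n\|$ and $\mathbf u_n=\gamma_n^{-1}(\mathbf x_n-\mathbf p_n)+Q\mathbf p_n-Q\mathbf x_n$. Then
$$\mathbf u_n\in W\mathbf p_n,\qquad\|\mathbf u_n\|\le2k\varrho_n,\qquad\mathbf x_{n+1}=\mathbf x_n-\gamma_n\mathbf u_n+\mathbf e_n.$$
For $(\mathbf z,\mathbf w)\in W$, let
$$\lambda_n(\mathbf z,\mathbf w)=2\gamma_n\langle\mathbf u_n-\mathbf w,\mathbf p_n-\mathbf z\rangle+\big(\varrho_n^2-\gamma_n^2\|Q\mathbf x_n-Q\mathbf p_n\|^2\big).$$
The first summand is nonnegative and the second is at least $\varrho_n^2/k$. The next lemma is a form of the usual Fejér estimate [14, 4].

**Lemma 3.1.** *We have $\|\mathbf x_n-\bar{\mathbf x}\|\le1$ and $\|\mathbf p_n-\bar{\mathbf x}\|\le2$. If $(\mathbf z,\mathbf w)\in W$ and $\|\mathbf z-\bar{\mathbf x}\|\le2$, then*
$$\big|\,\|\mathbf x_n-\mathbf z\|^2-\|\mathbf x_{n+1}-\mathbf z\|^2-\lambda_n(\mathbf z,\mathbf w)\big|\le8\|\mathbf w\|+6\|\mathbf e_n\|.\tag{2}$$
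*In particular, $\sum_n\lambda_n(\bar{\mathbf x},0)\le7$ and $\sum_n\varrho_n^2\le7k$.*

*Proof.* Expanding the square gives
$$\|\mathbf x_n-\gamma_n\mathbf u_n-\mathbf z\|^2=\|\mathbf x_n-\mathbf z\|^2-\lambda_n(\mathbf z,\mathbf w)-2\gamma_n\langle\mathbf w,\mathbf p_n-\mathbf z\rangle.$$
Taking $(\mathbf z,\mathbf w)=(\bar{\mathbf x},0)$ shows inductively that $\mathbf x_n$ and $\mathbf x_n-\gamma_n\mathbf u_n$ are within $\|\mathbf x_0-\bar{\mathbf x}\|+\sum_{j<n}\|\mathbf e_j\|\le1$ of $\bar{\mathbf x}$. The bound on $\mathbf p_n$ follows from $\bar{\mathbf x}=J_{\gamma_nM}(\bar{\mathbf x}-\gamma_nQ\bar{\mathbf x})$. For (2), note that $\|\mathbf p_n-\mathbf z\|\le4$ and that both $\mathbf x_{n+1}$ and $\mathbf x_{n+1}-\mathbf e_n$ are within $3$ of $\mathbf z$. Summing (2) gives the last claim. □

Let $\tau_n=\sum_{j<n}\gamma_j$, and let $\mathbf x(t)$ be the piecewise affine path with $\mathbf x(\tau_n)=\mathbf x_n$. On $[\tau_n,\tau_{n+1})$, set $\mathbf p(t)=\mathbf p_n$, $\mathbf u(t)=\mathbf u_n$ and $\mathbf e(t)=\mathbf e_n/\gamma_n$. There we have $\dot{\mathbf x}=-\mathbf u+\mathbf e$ and $\|\mathbf x-\mathbf p\|\le\varrho_n+\|\mathbf e_n\|$. As for contraction semigroups, we compare this path with its translates in time.

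**Lemma 3.2.** *For $c\le n<n'$,*
$$\|\mathbf x_{n'}-\mathbf x_n\|^2=O\Big((n'-n)\varrho_c+\sum_{j=c}^{n'-1}(\varrho_j^2+\|\mathbf e_j\|)\Big).$$

*Proof.* Denote the expression inside $O(\cdot)$ by $\zeta$. Let $h=\tau_{n'}-\tau_n$ and $\psi=\|\mathbf u\|^2+\|\mathbf x-\mathbf p\|^2+2\|\mathbf e\|$. By monotonicity, $\langle\mathbf u(t+h)-\mathbf u(t),\mathbf p(t+h)-\mathbf p(t)\rangle\ge0$. Hence, almost everywhere,
$$\tfrac12\tfrac{d}{dt}\|\mathbf x(t+h)-\mathbf x(t)\|^2\le\psi(t)+\psi(t+h).$$
Integration over $[\tau_c,\tau_n]$ yields $\|\mathbf x_{n'}-\mathbf x_n\|^2\le\|\mathbf x(\tau_c+h)-\mathbf x_c\|^2+O(\zeta)$.

The least $l$ with $\tau_l\ge\tau_c+h$ satisfies $l\le n'$ and $l-c\le k(n'-n)$. So (2), applied to $(\mathbf p_c,\mathbf u_c)$, gives $\|\mathbf x_j-\mathbf p_c\|^2=O(\zeta)$ for all $j\in[c;l]$. Thus $\|\mathbf x(\tau_c+h)-\mathbf x_c\|^2=O(\zeta)$ as well. □

For $N\ge1$, call an index $s$ *$N$-good* if $\varrho_s^2\le7k/N^4$. By Lemma 3.1, any $N^4$ consecutive indices include an $N$-good one. Put
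$$\Lambda_s(a,b)=\sum_{a\le n<b}\big(\lambda_n(\mathbf p_s,\mathbf u_s)+\|\mathbf u_s\|+\|\mathbf e_n\|\big).$$
By (2), the quantity $\|\mathbf x_n-\mathbf p_s\|^2$ varies by $O(\Lambda_s(a,b))$ on $[a;b]$, and
$$\Lambda_s(0,N)=O(1)\quad\text{if $s$ is $N$-good.}\tag{3}$$

### 3.2. Rates of metastability for a projection

The following tool quantifies the uniqueness argument in Opial's lemma [11].

**Proposition 3.3.** *Let $\Pi$ be an orthogonal projection of rank $d\ge1$, let $g$ be $1$-regular and let $0<\varepsilon\le1$. Then some $n\le\tilde g^{(P)}(0)$, with $P=O(d\varepsilon^{-2})$, is $(\varepsilon,g)$-stable for $(\Pi\mathbf x_j)$.*

*Proof.* For $r\ge1$, let $N_r=\tilde g^{(4r)}(0)\ge2^r$ and
$$\zeta_r=N_r^{-1}+\sum_{N_r\le j<N_{r+1}}(\varrho_j^2+\|\mathbf e_j\|).$$
Then $\sum_r\zeta_r=O(1)$. Choose a $\tilde g(N_r)$-good index $c_r\in[\tilde g(N_r);\tilde g^{(2)}(N_r)]$, so that $\varrho_{c_r}=O(N_r^{-8})$. Let $o_r$ be the diameter of $(\Pi\mathbf x_n)$ on $[c_r;\tilde g(c_r)]$.

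For each $n$ in this interval, there is an $N_r$-good $n'\in[n;n+N_r^4]\subseteq[N_r;N_{r+1}]$, and $\|\mathbf x_{n'}-\mathbf x_n\|^2=O(\zeta_r)$ by Lemma 3.2. Hence there are $N_r$-good $a_r,b_r\in[N_r;N_{r+1}]$ such that $\mathbf y_r=\mathbf x_{a_r}-\mathbf x_{b_r}$ satisfies
$$o_r^2\le2\|\Pi\mathbf y_r\|^2+O(\zeta_r).$$

Let $r<s$. The number $2\langle\mathbf y_r,\mathbf p_{a_s}-\mathbf p_{b_s}\rangle$ is the difference of the values of $\|\mathbf x_{b_r}-\mathbf z\|^2-\|\mathbf x_{a_r}-\mathbf z\|^2$ at $\mathbf z=\mathbf p_{a_s}$ and $\mathbf z=\mathbf p_{b_s}$. Therefore
$$|\langle\mathbf y_r,\mathbf y_s\rangle|=O\big(\Lambda_{a_s}(N_r,N_{r+1})+\Lambda_{b_s}(N_r,N_{r+1})+N_s^{-2}\big).$$
By (3) and $\|\mathbf y_s\|\le2$, we obtain $\sum_{r\le s}|\langle\mathbf y_r,\mathbf y_s\rangle|=O(1)$.

The absolute values of the entries of the Gram matrix of $\mathbf y_1,\dots,\mathbf y_R$ thus sum to $O(R)$. So there is a set $F$ of at least $R/2$ rows whose absolute sums are $O(1)$. The Gram matrix of $(\mathbf y_r)_{r\in F}$ then has norm $O(1)$, which means that $\sum_{r\in F}\langle\mathbf y_r,\mathbf b\rangle^2=O(1)$ for all unit vectors $\mathbf b$. Summing over an orthonormal basis of the range of $\Pi$ gives $\sum_{r\in F}o_r^2=O(d)$. For a suitable $R=O(d\varepsilon^{-2})$, some $r\le R$ therefore has $o_r<\varepsilon$, and $c_r\le N_{R+1}$. □

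## 4. Upper bounds for the primal-dual method

### 4.1. A stability lemma for scalar blocks

In this subsection $\mathcal H=\mathbb R$, so that $L_ix=x\ell_i$ with $\ell_i\in\mathcal G_i\setminus\{0\}$. Let $\Sigma=\{i\ge1\mid d_i=1\}$, and let $\Pi$ be the projection which erases the blocks in $\Sigma$. Its rank is at most $2E$. Components of vectors in $\mathcal K$ are indexed by $0,\dots,m$.

**Lemma 4.1.** *Let $\mathbf y:[0,t^*]\to\mathcal K$ be continuous and piecewise affine with $\|\mathbf y\|\le1$. Let $\mathbf q,\boldsymbol\nu$ be step functions with values in $\mathcal K$, and put $\omega_i=\langle\nu_i,q_i\rangle$. Let $0<\delta\le1$ and $\eta_0,\dots,\eta_m>0$ satisfy $\sum_i\eta_i^2\le\delta^2$. Assume, for all $i\in[0;m]$ and all $t,t'$:*

- *(a) $\dot{\mathbf y}=-S\mathbf q-\boldsymbol\nu$ outside a finite set;*
- *(b) $\langle\nu_i(t),q_i(t')\rangle\le\omega_i(t)+\omega_i(t')$;*
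- *(c) $\|y_i(t)-q_i(t)\|\le\eta_i$ and $\int_0^{t^*}\omega_i\le\eta_i^2$;*
- *(d) $\|\Pi\mathbf y(t)\|\le\delta$ and $\big|\|\mathbf y(t)\|^2-\|\mathbf y(t')\|^2\big|\le\delta^2$.*

*Then $\|\mathbf y(t)-\mathbf y(0)\|=O(\delta^{1/4})$ for all $t$, with an absolute constant.*

*Proof.* Taking $t=t'$ in (b) shows $\omega_i\ge0$. For $i\in\Sigma$, identify $\mathcal G_i$ with $\mathbb R$ so that $\ell_i>0$. Put
$$X(t)=\int_0^tq_0,\qquad V_i(t)=\int_0^t\nu_i^+\quad(i\in\Sigma),\qquad\omega=\sum_{i=0}^m\omega_i.$$
Assumption (a) reads
$$\dot y_0=-\sum_{i\ge1}\langle\ell_i,q_i\rangle-\nu_0,\qquad\dot y_i=\dot X\ell_i-\nu_i\quad(i\ge1).\tag{4}$$
By (d), each of $\sum_{i\ge1}\|y_i\|^2$ and $\sum_{i\in\Sigma}y_i^2$ varies by at most $2\delta^2$.

*Step 1: a block which has been pushed down a lot has a small positive part.* We claim that for all $s$,
$$\sum_{i\in\Sigma}\min\{y_i^+(s),V_i(s)\}^2=O(\delta^2).\tag{5}$$
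Assume $s>0$, and let $\mathbf y',\mathbf q'$ denote the dual parts of $\mathbf y,\mathbf q$. As in last-iterate arguments such as [12], we compare the endpoint with earlier points and average. For $t\le s$,
$$\begin{aligned}\|\mathbf y'(s)-\mathbf q'(t)\|^2&=\|\mathbf y'(t)-\mathbf q'(t)\|^2+\|\mathbf y'(s)\|^2-\|\mathbf y'(t)\|^2-2\langle\mathbf y'(s)-\mathbf y'(t),\mathbf q'(t)\rangle\\&\le3\delta^2-2\langle\mathbf y'(s)-\mathbf y'(t),\mathbf q'(t)\rangle.\end{aligned}$$
By (4) and (b), for almost all $t$,
$$\begin{aligned}-\langle\mathbf y'(s)-\mathbf y'(t),\mathbf q'(t)\rangle&=(X(s)-X(t))\dot y_0(t)+\int_t^s\Big(\nu_0(t)q_0(t')+\sum_{i\ge1}\langle\nu_i(t'),q_i(t)\rangle\Big)dt'\\&\le(X(s)-X(t))\dot y_0(t)+\int_t^s(\omega(t)+\omega(t'))\,dt'.\end{aligned}$$
Average over $t\in[0,s]$. The last integral has average $\int_0^s\omega\le\delta^2$. After integration by parts, the other term has average
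$$\frac1s\Big(-X(s)y_0(0)+\int_0^sq_0y_0\Big)\le4\delta^2,$$
because $|y_0|\le\delta$ and $|q_0|\le2\delta$. By convexity, $\bar{\mathbf q}=\frac1s\int_0^s\mathbf q'$ satisfies $\|\mathbf y'(s)-\bar{\mathbf q}\|^2\le13\delta^2$.

For $i\in\Sigma$, (b) also gives $\nu_i^+(t)q_i^+(t')\le\omega_i(t)+\omega_i(t')$. Integrating over $[0,s]^2$, we get $V_i(s)\bar q_i^+\le2\eta_i^2$. Hence $\min\{y_i^+(s),V_i(s)\}\le\sqrt2\eta_i+|y_i(s)-\bar q_i|$, which proves (5).

*Step 2: away from zero, a scalar block follows $X$.* From now on $i\in\Sigma$. Where $|y_i|\ge2\eta_i$, we have $|q_i|\ge\eta_i$ and so $|\nu_i|\le\omega_i/\eta_i$. If $|y_i|\ge2\eta_i$ between $t$ and $t'$, it follows that
$$|y_i(t')-y_i(t)-\ell_i(X(t')-X(t))|\le\eta_i.\tag{6}$$
The same estimate holds for all $t'$ in a closed interval $J\ni t$ provided that
$$|y_i(t)+\ell_i(X(t')-X(t))|>3\eta_i\quad\text{for all }t'\in J.\tag{7}$$
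Indeed, on the maximal subinterval around $t$ where $|y_i|\ge2\eta_i$, (6) and (7) give $|y_i|>2\eta_i$. By continuity, this subinterval is $J$.

*Step 3: a convexity estimate.* Let $h>0$. Call $t_0<t_1<t_2$ an *$h$-ascent* if $X(t_1)-X(t_0)=X(t_2)-X(t_1)=h$, if $|X-X(t_1)|\le h$ on $[t_0,t_2]$, and if $X\le X(t_1)$ on $[t_0,t_1]$. Given an $h$-ascent and $i\in\Sigma$, write $a_l=y_i(t_l)$, $H=\ell_ih$ and
$$\Delta_i=a_0^2-2a_1^2+a_2^2,\qquad\chi_i=\eta_i(|a_0|+|a_1|+|a_2|+\eta_i).$$
Then $\sum_i\Delta_i\le4\delta^2$, and $\sum_i\chi_i=O(\delta)$ by the Cauchy–Schwarz inequality. We claim that
$$\Delta_i\ge-2\min\{a_1^+,H\}^2-O(\chi_i),\tag{8}$$
$$\Delta_i\ge H^2/4-O(\chi_i)\quad\text{if }V_i(t_2)\le H/2.\tag{9}$$

If $|a_1|>H+3\eta_i$, then (7) holds with $t=t_1$ and $J=[t_0,t_2]$. So $a_0$ and $a_2$ are within $\eta_i$ of $a_1-H$ and $a_1+H$, and $\Delta_i\ge2H^2-O(\chi_i)$.

If $-H-3\eta_i\le a_1<-3\eta_i$, then (7) holds with $t=t_1$ and $J=[t_0,t_1]$. So $|a_0|\ge|a_1|+H-\eta_i$, and
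$$\Delta_i\ge(|a_1|+H)^2-2a_1^2-O(\chi_i)\ge H^2+|a_1|(H-|a_1|)-O(\chi_i)\ge H^2-O(\chi_i).$$

In the remaining case, $c=\min\{a_1^+,H\}$ satisfies $|a_1-c|\le3\eta_i$, which gives (8). If also $V_i(t_2)\le H/2$, then $a_2\ge a_1+H/2$ by (4). Hence
$$\Delta_i\ge(c+H/2)^2-2c^2-O(\chi_i)=H^2/4+c(H-c)-O(\chi_i),$$
which gives (9).

*Step 4: a bound on the rises of $X$.* Define
$$R(t)=\max_{0\le s\le s'\le t}(X(s')-X(s)),\qquad\Psi(t,h)=\sum_{i\in\Sigma:\ V_i(t)\le\ell_ih/2}\ell_i^2h^2,$$
$$\Omega=\sup\{\Psi(t,h)\mid0\le t\le t^*,\ 0\le h\le R(t)/144\}<\infty.$$
We show that $\Omega=O(\delta)$. Fix $t$ and $0<h\le R(t)/144$, and choose $s<s'\le t$ with $X(s')-X(s)\ge144h$. For $j\in[0;36]$, let $s_j$ be the first time after $s$ at which $X=X(s)+(72+2j)h$. Since $R(s_0)\ge72h$, we have $\Psi(s_0,h/2)\le\Omega$.

Each $[s_{j-1},s_j]$ contains an $h$-ascent. Namely, take $t_2=s_j$, let $t_0$ be the last time in the interval with $X=X(s_{j-1})$, and let $t_1$ be the first time after $t_0$ with $X=X(t_0)+h$. We sum the numbers $\Delta_i$ over all $i\in\Sigma$ and these $36$ ascents, dividing the pairs $(i,j)$ into three classes.

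- If $V_i(s_j)\le\ell_ih/2$, we use (9). Every $i$ counted in $\Psi(t,h)$ is in this class for all $j$. So the class contributes at least $9\Psi(t,h)-O(\delta)$.
- Otherwise, if $V_i(s_{j-1})>\ell_ih/4$, then $\min\{y_i^+(t_1),\ell_ih\}\le4\min\{y_i^+(t_1),V_i(t_1)\}$. By (8) and (5), this class contributes at least $-O(\delta)$.
- For the remaining pairs, $V_i(s_{j-1})\le\ell_ih/4$ and $V_i(s_j)>\ell_ih/2$. As $V_i$ is nondecreasing, each $i$ occurs at most once, and it is then counted in $\Psi(s_0,h/2)$. By (8), this class contributes at least $-8\Omega-O(\delta)$.

The whole sum is at most $144\delta^2$. Thus $9\Psi(t,h)\le8\Omega+O(\delta)$, and taking the supremum gives $\Omega=O(\delta)$.

*Step 5: conclusion.* Fix $t$ and put $h=R(t)/144$. We have
$$y_i^+(t)\le y_i^+(0)+\ell_iR(t)+3\eta_i.$$
This is clear if $y_i(t)\le2\eta_i$. Otherwise, apply (6) on the maximal interval ending at $t$ on which $y_i\ge2\eta_i$. Consequently,
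$$(y_i^+(t)-y_i^+(0))^+\le\min\{y_i^+(t),144\ell_ih\}+3\eta_i.$$
For the indices counted in $\Psi(t,h)$, the squares of these minima sum to at most $144^2\Omega$. For any other index, the minimum is at most $288\min\{y_i^+(t),V_i(t)\}$. By (5) and Step 4,
$$\sum_{i\in\Sigma}\big((y_i^+(t)-y_i^+(0))^+\big)^2=O(\delta).$$
The hypotheses are invariant under changing the signs of $\mathbf y,\mathbf q,\boldsymbol\nu$, so the same estimate holds for the negative parts.

Let $\alpha(t)$ be the nonnegative vector $(y_i^+(t),y_i^-(t))_{i\in\Sigma}$. Then
$$\begin{aligned}\|\alpha(t)-\alpha(0)\|^2&=\|\alpha(0)\|^2-\|\alpha(t)\|^2+2\langle\alpha(t),\alpha(t)-\alpha(0)\rangle\\&\le2\delta^2+2\|(\alpha(t)-\alpha(0))^+\|=O(\delta^{1/2}).\end{aligned}$$
Finally, $\|\mathbf y(t)-\mathbf y(0)\|^2\le2\|\alpha(t)-\alpha(0)\|^2+4\delta^2$. □

### 4.2. Rates of metastability

**Theorem 4.2.** *Consider a normalized run of $(*)$. Let $g$ be $1$-regular and let $0<\varepsilon\le1$. Then some $n\le\tilde g^{(P)}(0)$ is $(\varepsilon,g)$-stable for $(\mathbf x_j)$, where:*

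1. *$P=O(\varepsilon^{-2}\dim\mathcal K)$ in general;*
2. *$P=O(\varepsilon^{-16}E)$ if $d_0=1$ and $B_i^{-1}+D_i^{-1}$ is cyclically monotone for each $i$ with $d_i\ge2$.*

*In particular, if all spaces are one-dimensional, then $P=O(\varepsilon^{-16})$ for every $m$ and all operators as in Section 2.*

*Proof.* Part (1) is Proposition 3.3 with $\Pi=\mathrm{Id}$.

For (2), let $\Pi$ be as in Section 4.1, let $0<\delta\le1$ and put $J=\lceil\delta^{-2}\rceil$. The function
$$n\mapsto\tilde g^{(J+1)}(n)-n=\sum_{j\le J}g(\tilde g^{(j)}(n))$$
is $1$-regular. Proposition 3.3 therefore gives $n_0\le\tilde g^{(P_0)}(0)$, with $P_0=O(E\delta^{-4})$, such that $(\Pi\mathbf x_n)$ has diameter less than $\delta$ on $[n_0;n_{J+1}]$. Here $n_j=\tilde g^{(j)}(n_0)$.

Choose an $n_J$-good $s\in[n_J;n_{J+1}]$. Since $n_J\ge J$, we have $\varrho_s=O(\delta)$. By (3), one of the intervals $[a;b]=[n_j;n_{j+1}]$ with $j<J$ satisfies
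$$\Lambda_s(a,b)=O(\delta^2),\qquad\|\Pi(\mathbf x_n-\mathbf p_s)\|=O(\delta)\quad(n\in[a;b]).\tag{10}$$
On $[\tau_a,\tau_b]$, with the step functions continued from the left at $\tau_b$, define
$$\mathbf q=\mathbf p-\mathbf p_s,\qquad\boldsymbol\nu=\mathbf u-\mathbf u_s-S\mathbf q,\qquad\mathbf y(t)=\mathbf x(t)-\mathbf p_s-\int_{\tau_a}^t(\mathbf e-\mathbf u_s).$$
Note that $\int\|\mathbf e-\mathbf u_s\|=O(\delta^2)$ by (10), and that $\|\mathbf y\|=O(1)$. We check the hypotheses of Lemma 4.1 up to constant factors.

Property (a) holds by definition. For each $i$, the pairs $(q_i(t),\nu_i(t))$ and $(0,0)$ lie in one translate of the graph of $T_i$. All $T_i$ are cyclically monotone, so (1) gives (b).

For (c), skewness of $S$ gives $\sum_i\int\omega_i\le\Lambda_s(a,b)$. Also,
$$\sum_i\sup_t\|(\mathbf x(t)-\mathbf p(t))_i\|^2\le\sum_{a\le n<b}\big(\varrho_n^2+\|\mathbf x_{n+1}-\mathbf p_n\|^2\big)=O(\delta^2).$$
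By Minkowski's inequality, $\sum_i\big(\int\|(\mathbf e-\mathbf u_s)_i\|\big)^2=O(\delta^4)$. So (c) holds with positive numbers $\eta_i$ such that $\sum_i\eta_i^2=O(\delta^2)$.

For (d), $\|\Pi\mathbf y\|=O(\delta)$ by (10), and $\|\mathbf x_n-\mathbf p_s\|^2$ varies by $O(\delta^2)$ on $[a;b]$. Between two nodes, $\|\mathbf x(t)-\mathbf p_s\|^2$ differs from its affine interpolant by at most $\|\mathbf x_{n+1}-\mathbf x_n\|^2=O(\delta^2)$. Hence $\|\mathbf y\|^2$ varies by $O(\delta^2)$.

After dividing $\mathbf y,\mathbf q,\boldsymbol\nu$ by a constant depending only on $k$, Lemma 4.1 applies. It shows that $(\mathbf x_n)$ has diameter $O(\delta^{1/4})$ on $[a;b]=[a;\tilde g(a)]$. Moreover $a\le\tilde g^{(P_0+J)}(0)$. It remains to take for $\delta$ a sufficiently small constant multiple of $\varepsilon^4$. □

**Remark 4.3.** These rates use only a bound on $\sum_n\|\mathbf e_n\|$. The Cauchy modulus for the errors required in [10] is not needed.

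## 5. Lower bounds for the primal-dual method

### 5.1. Guiding the iteration along a curve

Let $I\ge1$ and let $\mathbf f_1,\dots,\mathbf f_{I+1}\in\mathcal K$ be orthonormal. Following [8], join consecutive vectors by quarter circles. We call the quarter circle from $\mathbf f_i$ to $\mathbf f_{i+1}$ *stage $i$*, and divide it into $1000i^2$ equal arcs called *steps*. Number all steps consecutively by $j=0,\dots,J-1$.

A step $j$ of stage $i$ has length $\theta_j=\pi/(2000i^2)$ and starts at an angle $\phi_j\in[0,\pi/2)$. Its initial point and tangent are
$$\xi_j=\cos\phi_j\,\mathbf f_i+\sin\phi_j\,\mathbf f_{i+1},\qquad\xi_j'=-\sin\phi_j\,\mathbf f_i+\cos\phi_j\,\mathbf f_{i+1}.$$
With $\xi_J=\mathbf f_{I+1}$, we have
$$\xi_{j+1}=\cos\theta_j\,\xi_j+\sin\theta_j\,\xi_j',\qquad6\sum_j\theta_j^2\le\frac{\pi^4}{4000}<\frac1{32}.\tag{11}$$

**Definition 5.1.** Let $c_0\ge\dots\ge c_{J-1}>0$. The operator $W$ is a *guide with strengths $(c_j)$* if $0\in W0$ and there are points $\mathbf z_j$ with $\|\mathbf z_j-\xi_j\|\le\theta_j^2$ such that
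$$\langle\mathbf u,\mathbf z_j\rangle\le2\sum_{l>j}c_l,\tag{G1}$$
$$\langle\mathbf p,\xi_j'\rangle\ge-\theta_j-2^{100i^2}\big(\omega/c_j+\sqrt\omega\big)\tag{G2}$$
for every step $j$ of every stage $i$ and all $(\mathbf p,\mathbf u)\in W$ with $\|\mathbf p\|\le2$. Here $\omega=\langle\mathbf u,\mathbf p\rangle+\|\mathbf u\|^2$.

**Lemma 5.2.** *There is an integer $\kappa\ge1$, depending only on $k$, with the following property. Let $N_1,\dots,N_I$ be integers with $N_1\ge\kappa$ and $N_{i+1}\ge N_i^2$. Then there are strengths $(c_j)$ such that, whenever $W$ is a guide with these strengths, $\mathbf x_0=\mathbf f_1$ and all errors vanish, the coordinate $\langle\mathbf x_n,\mathbf f_i\rangle$ varies by at least $1/2$ on $[N_i;N_i^2]$ for each $i\in[1;I]$.*

*Proof.* Let $K\ge2$ be an integer, to be fixed in terms of $k$. Choose $\kappa$ with $\kappa^{2^{i-1}}\ge2K^{1000i^4}$ for all $i\ge1$. Put $t_{-1}=1$. If $j$ is the $l$-th step of stage $i$, where $1\le l\le1000i^2$, put
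$$t_j=K^{li^2}N_i,\qquad c_j=\frac{\theta_j^2}{8t_{j-1}}.$$
Then $2t_j\le N_i^2$ and $t_j\ge K^{i^2}t_{j-1}$. The $c_j$ decrease, and $\sum_{l>j}c_l\le\theta_j^2/(4t_j)$.

Apply Lemma 3.1 with $\bar{\mathbf x}=0$. It gives $\|\mathbf x_n\|\le1$, $\|\mathbf p_n\|\le2$ and $\sum_n(\omega_n+\varrho_n^2)=O(1)$, where $\omega_n=\langle\mathbf u_n,\mathbf p_n\rangle+\|\mathbf u_n\|^2$. Hence there are $n_j\in[t_j;2t_j]$ with $\omega_{n_j}+\varrho_{n_j}^2=O(1/t_j)$. These indices are nondecreasing, and we put $n_{-1}=0$. By (G2),
$$\langle\mathbf x_{n_j},\xi_j'\rangle\ge-\theta_j-O\big(2^{100i^2}\theta_j^{-2}K^{-i^2/2}\big).$$
Fix $K$ so large that the right side is at least $-2\theta_j$ for every $i$. Then (11) gives
$$\langle\mathbf x_{n_j},\xi_{j+1}\rangle\ge\langle\mathbf x_{n_j},\xi_j\rangle-3\theta_j^2.$$

For $n\in[n_{j-1};n_j]$, (G1) and $\mathbf x_{l+1}=\mathbf x_l-\gamma_l\mathbf u_l$ give $\langle\mathbf x_n-\mathbf x_{n_{j-1}},\mathbf z_j\rangle\ge-\theta_j^2$. Therefore
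$$\langle\mathbf x_n,\xi_j\rangle\ge\langle\mathbf x_{n_{j-1}},\xi_j\rangle-3\theta_j^2.$$
Starting from $\langle\mathbf x_0,\xi_0\rangle=1$, induction and (11) show that all inner products in the last two displays exceed $31/32$. Since $\|\mathbf x_n\|\le1$, we get $\|\mathbf x_n-\xi_j\|\le1/4$ on $[n_{j-1};n_j]$ and $\|\mathbf x_{n_j}-\xi_{j+1}\|\le1/4$.

Let $j$ and $j'$ be the first and last steps of stage $i$. Then $n_{j-1}\le N_i\le n_j\le n_{j'}\le N_i^2$. So $\mathbf x_{N_i}$ is within $1/4$ of $\mathbf f_i$, and $\mathbf x_{n_{j'}}$ is within $1/4$ of $\mathbf f_{i+1}$. □

### 5.2. Three families of guides

We now construct guides with arbitrary prescribed strengths. In each family, every $\mathbf f_i$ lies in a single one of the spaces $\mathcal H,\mathcal G_1,\dots,\mathcal G_m$, and we take $z=0$, $r_s=0$, $D_s^{-1}=0$ and $\mu=1/2$.

To *switch off* a block $s$ means to take $B_s=0$ and any nonzero $L_s$ with $\|L_s\|^2\le1/(8m)$. The $s$-th component of every point in the domain of $W$ then vanishes. In all three families, $0\in W0$ and $\sum_s\|L_s\|^2\le1/4$ will be evident, so that $\beta'\le1$.

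Each construction specifies nonzero vectors $\mathbf a_j$ and uses the polytope
$$Z=\sum_j[0,c_j]\,\hat{\mathbf a}_j,\qquad\hat{\mathbf a}_j=\mathbf a_j/\|\mathbf a_j\|.$$
It has two immediate properties:
$$\langle\mathbf a_l,\mathbf b\rangle\ge0\text{ for all }l\le j\quad\Longrightarrow\quad\langle\mathbf y,\mathbf b\rangle\le\|\mathbf b\|\sum_{l>j}c_l\ \text{ for all }\mathbf y\in-Z,\tag{12}$$
$$\mathbf b\in\mathcal N_{-Z}(\mathbf y)\quad\Longrightarrow\quad\langle\mathbf b,\mathbf y\rangle\ge0\ \text{ and }\ \langle\mathbf b,\hat{\mathbf a}_j\rangle\ge-\langle\mathbf b,\mathbf y\rangle/c_j.\tag{13}$$
We also use the weights $w_i=2^{-10(i+1)^2}$ for $i\ge0$. Their ratios $\rho_i=w_i/w_{i-1}=2^{-20i-10}$ decrease, and $\rho_i\le\theta_j^2\le\theta_j/24$ for each step $j$ of stage $i$.

In the proofs, $(\mathbf p,\mathbf u)$ and $\omega$ are as in Definition 5.1, and $x,u_0$ are the primal components of $\mathbf p,\mathbf u$. The first family places the curve in the primal space.

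**Lemma 5.3.** *If $d_0\ge2$, there are guides with $I=d_0-1$.*

*Proof.* Let $(\mathbf f_i)$ be an orthonormal basis of $\mathcal H$ and switch off all blocks. Take $\mathbf a_j=\xi_j'$, $\mathbf z_j=\xi_j$, $A=\mathcal N_{-Z}^{-1}$ and $C=0$. Then $x\in\mathcal N_{-Z}(u_0)$ and $\langle u_0,x\rangle\le\omega$, so (13) gives (G2). Since $\langle\xi_l',\xi_j\rangle\ge0$ for $l\le j$, (12) gives (G1). □

The second family uses a plane in the primal space to move along all the dual coordinates.

**Lemma 5.4.** *If $d_0\ge2$ and $I=d_1+\dots+d_m-1\ge1$, there are guides with $I$ stages and $C=\frac12\mathrm{Id}$.*

*Proof.* Identify a plane in $\mathcal H$ with $\mathbb R^2$, and let $\mathbf f_1,\dots,\mathbf f_{I+1}$ run through orthonormal bases of the blocks. Put $\ell_t=w_t(1,t)\in\mathbb R^2$ and $(L_1x,\dots,L_mx)=\sum_t\langle\ell_t,x\rangle\mathbf f_t$. Let each $B_s$ be the normal cone operator of the nonpositive orthant of $\mathcal G_s$. For a step $j$ of stage $i$, define $\mathbf a_j\in\mathbb R^2$ by
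$$\langle\mathbf a_j,(1,t)\rangle=(t-i-1)\frac{\sin\phi_j}{w_i}+(t-i)\frac{\cos\phi_j}{w_{i+1}}\qquad(t\in\mathbb R).$$
Take $A=\mathcal N_Z$ and $\mathbf z_j=\xi_j$. Then $\|\mathbf a_j\|\le5i/w_{i+1}$, and
$$\langle\mathbf a_j,\ell_t\rangle\ \begin{cases}\le0&\text{if }t<i,\\=-\sin\phi_j&\text{if }t=i,\\=\cos\phi_j&\text{if }t=i+1,\\\in[0,\,2(t-i)w_t/w_{i+1}]&\text{if }t\ge i+2.\end{cases}\tag{14}$$

Write $F(\mathbf y)=\sum_t\langle\mathbf y,\mathbf f_t\rangle\ell_t$. The inclusion $\mathbf u\in W\mathbf p$ implies that $x\in Z$, that $\langle\mathbf p,\mathbf f_t\rangle\ge0$ and $\langle\mathbf u,\mathbf f_t\rangle\le-\langle\ell_t,x\rangle$ for all $t$, and that
$$u_0=a+\tfrac12x+F(\mathbf p),\qquad\langle\mathbf u,\mathbf p\rangle=\langle a,x\rangle+\tfrac12\|x\|^2\qquad\text{for some }a\in\mathcal N_Z(x).$$

For $l\le j$, we have $\langle\mathbf a_l,F(\xi_j)\rangle\ge0$. Indeed, by (14) this number equals $\sin(\phi_j-\phi_l)$ if the two steps share a stage, and is a sum of nonnegative terms otherwise. Since $\langle\mathbf u,\xi_j\rangle\le\langle-x,F(\xi_j)\rangle$ and $\|F(\xi_j)\|\le1$, (12) gives (G1).

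Next, (13) applied to $-a\in\mathcal N_{-Z}(-x)$ gives $\langle a,\hat{\mathbf a}_j\rangle\le\omega/c_j$ and $\|x\|^2\le2\omega$. Hence
$$\langle F(\mathbf p),\mathbf a_j\rangle\ge-\|\mathbf a_j\|\big(\omega/c_j+2\sqrt\omega\big).$$
On the other hand, (14) gives
$$\langle F(\mathbf p),\mathbf a_j\rangle\le\langle\mathbf p,\xi_j'\rangle+4\sum_{t\ge i+2}(t-i)\frac{w_t}{w_{i+1}}\le\langle\mathbf p,\xi_j'\rangle+24\rho_i.$$
As $2\|\mathbf a_j\|\le2^{100i^2}$, these two estimates prove (G2). □

In the third family the primal space is a line, and each block uses a second dimension to pass its norm on to the next block.

**Lemma 5.5.** *If $d_0=1$ and $I=\big(\sum_{s:\,d_s\ge2}d_s\big)-2\ge1$, there are guides with $I$ stages and $C=\frac12\mathrm{Id}$.*

*Proof.* Switch off the scalar blocks. List orthonormal bases of the other blocks, one block after another, as $\mathbf f_0,\mathbf f_1,\dots,\mathbf f_{I+1}$. Call $h$ a *head* if $\mathbf f_h$ is the first vector of its block. For a head $h>0$, let $h'\le h-2$ be the preceding head. Take $A=0$, and let $L_sx=w_hx\mathbf f_h$ for the block $s$ with head $h$.

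For a step $j$ of stage $i$, define
$$\mathbf a_j=\begin{cases}-\sin\phi_j\,\mathbf f_i-\dfrac{w_{h'}}{w_h}\cos\phi_j\,\mathbf f_{h'}&\text{if }h=i+1\text{ is a head},\\ \xi_j'&\text{otherwise},\end{cases}$$
$$\mathbf z_j=\begin{cases}\xi_j-\dfrac{w_h}{w_{h'}}\langle\xi_j,\mathbf f_h\rangle\mathbf f_{h'}&\text{if }h\in\{i,i+1\}\text{ is a head},\\ \xi_j&\text{otherwise}.\end{cases}$$
Then $\|\mathbf z_j-\xi_j\|\le\rho_i\le\theta_j^2$. Each $\mathbf a_j$ lies in one block, so $Z$ is a product of polytopes $Z_s\subseteq\mathcal G_s$. Take $B_s=\mathcal N_{-Z_s}$ on the blocks that are not switched off.

Put $\pi_t=\langle\mathbf p,\mathbf f_t\rangle$ and $\boldsymbol\ell=\sum_{h\text{ head}}w_h\mathbf f_h$. On the span of the $\mathbf f_t$, the vector $\mathbf u$ equals $\mathbf y-x\boldsymbol\ell$ for some $\mathbf y\in-Z$ with $\mathbf p\in\mathcal N_{-Z}(\mathbf y)$. Moreover,
$$u_0=\tfrac12x+\langle\boldsymbol\ell,\mathbf p\rangle,\qquad\langle\mathbf u,\mathbf p\rangle=\tfrac12x^2+\langle\mathbf y,\mathbf p\rangle.$$
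By (13), it follows that
$$\langle\mathbf p,\hat{\mathbf a}_l\rangle\ge-\omega/c_j\quad(l\le j),\qquad|\langle\boldsymbol\ell,\mathbf p\rangle|\le2\sqrt\omega.\tag{15}$$

We have $\langle\boldsymbol\ell,\mathbf z_j\rangle=0$ and $\|\mathbf z_j\|\le2$. So (G1) follows from (12) once we know that $\langle\mathbf a_l,\mathbf z_j\rangle\ge0$ for $l\le j$. Within one stage, this inner product is $\sin(\phi_j-\phi_l)$. If $l$ belongs to a stage before $i$, then the coordinates of $\mathbf a_l$ are nonnegative at all indices $\ge i$ and nonpositive at all heads. Hence $\langle\mathbf a_l,\xi_j\rangle\ge0$ and $\langle\mathbf a_l,\mathbf z_j-\xi_j\rangle\ge0$.

If $i+1$ is not a head, then (G2) is contained in (15). Suppose that $h=i+1$ is a head. Then
$$\langle\mathbf p,\xi_j'\rangle=\langle\mathbf p,\mathbf a_j\rangle+\frac{\cos\phi_j}{w_h}\,(w_{h'}\pi_{h'}+w_h\pi_h).$$
For a head $t<h'$, the first step $l$ of the stage leaving the block of $t$ satisfies $l<j$ and $\hat{\mathbf a}_l=-\mathbf f_t$. So $\pi_t\le\omega/c_j$ by (15). For a head $t>h$, we use $\pi_t\le2$. Subtracting these terms from $\langle\boldsymbol\ell,\mathbf p\rangle$ gives
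$$w_{h'}\pi_{h'}+w_h\pi_h\ge-2\sqrt\omega-\omega/c_j-4w_{h+1}.$$
Since $\|\mathbf a_j\|\le1/w_h$, we conclude that
$$\langle\mathbf p,\xi_j'\rangle\ge-4\rho_i-\frac{2}{w_{i+1}}\big(\omega/c_j+\sqrt\omega\big),$$
which implies (G2). □

### 5.3. Lower bounds for rates of metastability

**Theorem 5.6.** *Let $\kappa=\kappa(k)$ be as in Lemma 5.2, let $g$ be $\kappa$-regular, and let $d_0,\dots,d_m\ge1$ satisfy $E\ge3$. There are a problem with these dimensions and a starting point such that:*

1. *$A$ and the $B_i$ are subdifferentials of polyhedral convex functions, $C\in\{0,\frac12\mathrm{Id}\}$ and $D_i^{-1}=0$. If $d_0\le d_1+\dots+d_m$, then $C=\frac12\mathrm{Id}$.*
2. *For every $(\gamma_n)\subseteq[1/k,1-1/k]$, the error-free run of $(*)$ is normalized, and no*
$$n\le\tilde g^{(\lfloor(E-2)/4\rfloor)}(0)$$
*is $(1/2,g)$-stable for all of its $m+1$ component sequences simultaneously.*

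*Proof.* If $d_0=1$, use Lemma 5.5, for which $I\ge E-2$. If $2\le d_0\le d_1+\dots+d_m$, use Lemma 5.4. Otherwise use Lemma 5.3. In all cases (1) holds, $I\ge1$ and $I\ge(E-2)/2$.

Define $N_0=0$ and $N_i=\lfloor\tilde g(N_{i-1})^{1/2}\rfloor$. Then $N_i\ge(N_{i-1}+\kappa)^2$, so Lemma 5.2 supplies the strengths, and we start at $\mathbf f_1$. If $1\le i\le I$ and $n\in[N_{i-1};N_i]$, then $[n;\tilde g(n)]\supseteq[N_i;N_i^2]$. Hence $n$ is not $(1/2,g)$-stable for the component containing $\mathbf f_i$. This covers all $n\le N_I$.

Finally, $N_{i+2}\ge(N_{i+1}+1)^2\ge\tilde g(N_i)$. Therefore $N_I\ge\tilde g^{(\lfloor I/2\rfloor)}(0)$. □

In the notation of [10, Theorem 4.2], all these examples admit the data $d=1$, $b=2$, $M_0=4$, $N_0=1$ and $R_0=0$. The growth of the bound is thus due to the dimensions alone. For subdifferential operators, fixed $\varepsilon\le1/2$ and $\kappa$-regular $g$, Theorems 4.2 and 5.6 show that the optimal number of iterations of $\tilde g$ grows exactly like $E$. For general monotone operators, they give the following dichotomy.

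**Corollary 5.7.** *Fix $k\ge2$ and integers $p,q\ge1$. The normalized runs of $(*)$ with $\dim\mathcal H\le p$, $\dim\mathcal G_i\le q$ and arbitrary $m$ have a common rate of metastability if and only if $p=q=1$. This remains true for the subclass of error-free runs in which $A+C$ is $\frac12$-strongly monotone.*

*Proof.* If $p=q=1$, use Theorem 4.2. Otherwise the class contains, for every $m\ge2$, problems with dimensions $(2,1,\dots,1)$ or with dimensions $(1,2,\dots,2)$. In both cases $E\ge m+1$, and Theorem 5.6 applies with $C=\frac12\mathrm{Id}$. For the single function $g(n)=(n+\kappa)^4$, its lower bound tends to infinity with $m$. □

**Remark 5.8.** We do not claim that the exponent $16$ in Theorem 4.2 is optimal. We also do not know whether cyclic monotonicity can be dropped from part (2) of that theorem. This affects the dependence on the dimensions only when $\mathcal H=\mathbb R$ and scalar and non-scalar blocks occur together.
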